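\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{How Caffarelli's contraction theorem fails under sparse regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chewi and Pooladian proved that the entropic transport map from the standard Gaussian measure to a $1$-strongly log-concave measure is a contraction, in every dimension $d$ and for every regularization parameter $\eps$. We study what remains of this result when entropy is replaced by an $f$-divergence. If $1/f''$ is concave, $f''(1)=1$, and $f$ grows faster than $t\log t$, we show that the best dimension-free Lipschitz constant of the barycentric map is exactly $1/\eps$. This covers the power divergences of order $1<p\le2$, including quadratic regularization. For fixed $1<p<2$ we also find the dependence on the dimension: when $d$ is large compared with $\log(e+1/\eps)$, the best constant is $\min\{1/\eps,\sqrt d\}$, up to constants depending on $p$ and factors of $\sqrt{\log(e+1/\eps)}$. The lower bound holds for $p=2$ as well.
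\end{abstract}

\section{Introduction}

Our starting point is the following result of Chewi and Pooladian~\cite{CP}.

\begin{theorem}[Entropic contraction theorem]\label{thm:CP}
Let $P=e^{-V}$ and $Q=e^{-W}$ be probability measures on $\R^d$, where $V\in C^2(\R^d)$, and $W$ is $C^2$ on an open convex set and infinite elsewhere. If $\nabla^2V\preceq I\preceq\nabla^2W$, then for each $\eps>0$ the barycentric map of the entropic optimal plan is Lipschitz with constant $\frac12(\sqrt{4+\eps^2}-\eps)$. Standard Gaussian marginals attain this constant.
\end{theorem}

The \emph{barycentric map} of a plan $\pi_\eps$ is $T_\eps(x)=\E_{\pi_\eps}[Y\mid X=x]$. Letting $\eps\to0$ gives Caffarelli's theorem~\cite{Caf} that the Brenier map from $P$ to $Q$ is a contraction. Entropic regularization was first used for this purpose by Fathi, Gozlan, and Prod'homme~\cite{FGP}, and Gozlan and Sylvestre~\cite{GS} have since treated much more general hypotheses on $V$ and $W$.

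Since the constant in Theorem~\ref{thm:CP} is optimal, we ask instead whether the theorem extends to other regularizers. The main alternatives are the power, or Tsallis, divergences of order $1<p\le2$, which produce sparse plans~\cite{MNPN,BSR}. They share several good properties with entropy. For compactly supported marginals and $p<2$, they have parametric statistical rates~\cite{GEN}. Closest to our question, Gvalani and Koch~\cite{GK} prove interior Hessian bounds on the dual potentials, uniformly in $\eps$, for the whole range $1\le p\le2$. They assume compactly supported H\"older densities bounded away from zero and a bi-$C^{1,\alpha}$ Brenier map, and their constants depend on $d$ in an unspecified way. Global regularity is studied in~\cite{CKX}. We know of no earlier result that determines the dependence of such estimates on the dimension when $p>1$.

We show that Theorem~\ref{thm:CP} does not extend to any of these regularizers. We work with all $f$-divergences for which $1/f''$ is concave and $f$ grows faster than $t\log t$, normalized by $f''(1)=1$. For these, there is an easy bound $\Lip(T_\eps)\le1/\eps$ which makes no use of the hypothesis $\nabla^2V\preceq I$. Our main theorem (Theorem~\ref{thm:main}) says that no better dimension-free bound exists, even for a standard Gaussian source. The target in our example is a Gaussian measure conditioned on a ball.

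In Section~\ref{sec:power} we measure the size of the failure for power divergences. It is governed by the quantity $N=(p-1)d$. With $\ell=\log(e+1/\eps)$, our example has Lipschitz constant at least $c\min\{1/\eps,\sqrt{N/\ell}\}$ once $N\ge C\ell$. Conversely, if $p<2$ and the source in Theorem~\ref{thm:CP} is also log-concave, then the dual potential satisfies the global estimate
\[
\nabla^2\varphi\preceq\frac{30}{2-p}\sqrt{(1+N)\,\ell}\;I,
\]
and $\nabla T_\eps$ satisfies the same estimate up to a universal factor. For instance, if $p\in(1,2)$ is fixed and $\eps=1/d$, the worst-case Lipschitz constant is $d^{1/2+o(1)}$. For entropy, and without regularization, it is at most one.

Both bounds have the same origin. For a general divergence, the role of $\eps$ in the argument of~\cite{CP} is taken over by a local temperature which varies from point to point. A high temperature at $y$ allows the potential of $Q$ to be nearly flat there, and this makes $T_\eps$ steep at a point $x$ of low temperature which is coupled to such points $y$. In our example $x$ is the origin. For the upper bound, we prove that the ratio of the two temperatures is $O(1+N)$ on average.

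\section{Background}

\subsection{Assumptions}

We write $\gamma_d$ for the standard Gaussian measure on $\R^d$ and $B_R$ for the centered open ball of radius $R$. The letters $c,C$ denote positive universal constants.

\begin{assumption}[Marginals]\label{as:PQ}
The source is $P=e^{-V}$, with $V\in C^2(\R^d)$ and $0\preceq\nabla^2V\preceq I$. The target is $Q=e^{-W}$, where $W$ is $C^2$ with $\nabla^2W\succeq I$ on an open convex set $\Omega$, and $W=\infty$ outside $\Omega$.
\end{assumption}

The case $\nabla^2V\preceq\beta I$, $\nabla^2W\succeq\alpha I$ reduces to this one by dilations, which replace $\eps$ by $\eps\sqrt{\alpha\beta}$ and multiply the resulting Lipschitz bounds by $\sqrt{\beta/\alpha}$.

\begin{assumption}[Regularizer]\label{as:f}
The function $f$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $f''>0$, $f(1)=f'(1)=0$, and $f''(1)=1$. Moreover:
\begin{enumerate}
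\item $w:=1/f''$ is concave;
\item $f(t)/(t\log t)\to\infty$ as $t\to\infty$.
\end{enumerate}
\end{assumption}

The first condition is that of Lata\l a and Oleszkiewicz~\cite{LO}. It implies that $w(t)$ is non-decreasing and $w(t)/t$ is non-increasing, so that
\begin{equation}\label{eq:w}
\min\{t,1\}\le w(t)\le\max\{t,1\}.
\end{equation}
In particular, $tf''(t)$ increases to a limit, which is also the limit of $f(t)/(t\log t)$. Thus the second condition excludes only those $f$ that are asymptotic to a multiple of $t\log t$. The main examples are
\[
f_p(t)=\frac{t^p-1-p(t-1)}{p(p-1)},\qquad 1<p\le2,
\]
for which $w(t)=t^{2-p}$. Entropy is the limit $p\to1$.

\subsection{Optimal transport with divergence regularization}

For $\eps>0$, let $\pi_\eps$ be the minimizer of
\begin{equation}\label{eq:primal}
\int\tfrac12|x-y|^2\dd\pi+\eps\int f\Bigl(\frac{\mathrm d\pi}{\mathrm d(P\otimes Q)}\Bigr)\dd(P\otimes Q)
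\end{equation}
among couplings $\pi\ll P\otimes Q$ of $P$ and $Q$. Put $s_0=\eps f'(0+)\in[-\infty,0)$. Define $h(s)=(f')^{-1}(s/\eps)$ for $s>s_0$, and set $h(s)=h'(s)=0$ for $s\le s_0$. Then $h(0)=1$, and on $(s_0,\infty)$ we have
\begin{equation}\label{eq:h}
\eps h'=w(h),\qquad \eps(\log h)'=w(h)/h,\qquad \eps(\log h')'=w'(h),
\end{equation}
with right derivatives in the last identity. Consequently, $h$ is convex, both $h$ and $h'$ are non-decreasing and log-concave, and $\log h(s)=o(s)$ as $s\to\infty$.

The next lemma is standard for compactly supported marginals; compare~\cite[Proposition~2.3]{GEN} and~\cite[Lemma~10]{GK}. Appendix~\ref{app:pot} contains a proof in our setting.

\begin{lemma}\label{lem:pot}
Under Assumptions~\ref{as:PQ} and~\ref{as:f}, there are convex functions $\varphi,\psi\in C^1(\R^d)$ such that, with $s(x,y)=\langle x,y\rangle-\varphi(x)-\psi(y)$,
\[
\pi^x:=h(s(x,\cdot))\,Q\qquad\text{and}\qquad\pi^y:=h(s(\cdot,y))\,P
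\]
are probability measures for all $x,y\in\R^d$, and $\pi_\eps=h(s)\,P\otimes Q$ is the unique minimizer of~\eqref{eq:primal}. If $P$ and $Q$ are rotation invariant, then $\varphi$ and $\psi$ can be taken radial.

Define $\tau(x)$ and $\bar\tau(y)$ by requiring that
\[
\mu^x:=\tau(x)\,h'(s(x,\cdot))\,Q\qquad\text{and}\qquad\mu^y:=\bar\tau(y)\,h'(s(\cdot,y))\,P
\]
be probability measures. Then $\tau,\bar\tau\ge\eps$, the map $T_\eps(x)=\E_{\pi^x}Y$ is $C^1$, and
\[
\nabla\varphi(x)=\E_{\mu^x}Y,\qquad\nabla\psi(y)=\E_{\mu^y}X,\qquad\nabla T_\eps(x)=\frac{\cov_{\mu^x}(Y)}{\tau(x)}.
\]
If $f=f_p$ with $p<2$, then $\varphi$ and $\psi$ are $C^2$, with
\[
\nabla^2\varphi(x)=\tau(x)\int(y-\nabla\varphi(x))^{\otimes2}\,h''(s(x,y))\dd Q(y)
\]
and the symmetric formula for $\psi$.
\end{lemma}

We call $\tau$ and $\bar\tau$ the \emph{local temperatures}. For entropy they would both equal $\eps$, and $T_\eps$ would equal $\nabla\varphi$. Since $s$ is concave in each variable, the factors $h(s)$ and $h'(s)$ above are log-concave in each variable.

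\subsection{Inequalities for log-concave measures}

We use the following classical facts.

\begin{lemma}\label{lem:facts}\leavevmode
\begin{enumerate}
\item (Brascamp--Lieb~\cite{BL}) Let $\nu=e^{-U}$ be a probability measure on an open convex set, with $U\in C^2$ and $\nabla^2U\succ0$. Then $\var_\nu F\le\E_\nu\langle\nabla F,(\nabla^2U)^{-1}\nabla F\rangle$ for $F\in C^1\cap L^2(\nu)$. Also, every probability measure with a log-concave density relative to $\gamma_d$ has covariance at most $I$.
\item (Pr\'ekopa~\cite{Pre}) Marginals of log-concave functions are log-concave.
\item (Borell~\cite{Bor}) A real log-concave random variable $A$ satisfies $\E A^2\le C(\E|A|)^2$.
\item (\cite{Fra,BM}) A log-concave probability density $q$ on $\R^d$ satisfies $\log\sup q\le d+\int q\log q$.
\end{enumerate}
\end{lemma}

We also use the Gibbs variational inequality
\begin{equation}\label{eq:gibbs}
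\E_\nu F\le\KL(\nu\,\|\,\mu)+\log\E_\mu e^F.
\end{equation}
Applied to linear functions, it gives $\E_\nu X_1\le\sqrt{2\KL(\nu\,\|\,\gamma_d)}$.

\section{Main theorem}

Let $\Lambda_f(d,\eps)$ be the supremum of $\Lip(T_\eps)$ over all pairs $(P,Q)$ on $\R^d$ satisfying Assumption~\ref{as:PQ}. For entropy, Theorem~\ref{thm:CP} says that this quantity is $\frac12(\sqrt{4+\eps^2}-\eps)<1$ in every dimension.

\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption~\ref{as:f}. Then for every $\eps>0$,
\[
\sup_{d\ge1}\Lambda_f(d,\eps)=\lim_{d\to\infty}\Lambda_f(d,\eps)=\frac1\eps.
\]
More precisely, fix $\lambda\in(0,1)$, let $P=\gamma_d$, and let $Q$ be $\gamma_d$ conditioned on the ball of radius $\lambda\sqrt{d-1}$. Then $\nabla T_\eps(0)\succeq(\lambda^2/\eps-o(1))\,I$ as $d\to\infty$.
\end{theorem}

Most of the mass of this target lies within distance $O(d^{-1/2})$ of a sphere. We will show that the slope of $\psi$ is $o(\sqrt d)$, so that $\psi$ is almost constant on this shell. The point $x=0$ is then coupled almost evenly to all of $Q$, and its temperature is close to $\eps$. To bound the slope, set
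\begin{equation}\label{eq:kappa}
\kappa=\sup\bigl\{z\ge0:\ z^2\le2\log h(\sqrt d\,z)\bigr\}.
\end{equation}
This number is finite, and $\kappa^2=2\log h(\sqrt d\,\kappa)$ by continuity.

\begin{lemma}\label{lem:slope}
Let $P=\gamma_d$, let $Q$ be rotation invariant, and take radial potentials. If $|y|\le\sqrt d$ and $s(0,y)\le0$, then $\psi$ is $\kappa$-Lipschitz on the closed ball of radius $|y|$.
\end{lemma}

\begin{proof}
We may assume that $y=Re_1$ with $0<R\le\sqrt d$. The radial convex function $\varphi$ is minimal at the origin, so $s(x,y)\le Rx_1+s(0,y)\le Rx_1$. In particular, $D:=\KL(\pi^y\,\|\,\gamma_d)$ is finite. Since $\log h$ is concave and non-decreasing,
\[
D=\E_{\pi^y}\log h(s)\le\log h(R\,\E_{\pi^y}X_1)\le\log h\bigl(\sqrt d\,\sqrt{2D}\bigr).
\]
Hence $\sqrt{2D}\le\kappa$.

Let $q=\bar\tau(y)h'(s)$ be the density of $\mu^y$ relative to $\gamma_d$. On $\{s>s_0\}$, both $\log q$ and $\mathrm d\pi^y/\mathrm d\mu^y\propto h(s)/h'(s)$ are non-decreasing functions of $s$. Their covariance under $\mu^y$ is therefore non-negative. Together with~\eqref{eq:gibbs}, this gives
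\[
\KL(\mu^y\,\|\,\gamma_d)=\E_{\mu^y}\log q\le\E_{\pi^y}\log q\le D.
\]
Thus $\partial_1\psi(y)=\E_{\mu^y}X_1\le\sqrt{2D}\le\kappa$. The claim follows because $\psi$ is radial and convex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Upper bound.} The measure $\mu^x$ has a log-concave density relative to $\gamma_d$, so its covariance is at most $I$. Lemma~\ref{lem:pot} gives $0\preceq\nabla T_\eps(x)\preceq I/\tau(x)\preceq I/\eps$.

\textbf{Lower bound.} Let $d\ge2$, $R=\lambda\sqrt{d-1}$, and $a=(1-\lambda^2)\sqrt{d-1}$. We prove the non-asymptotic estimate
\begin{equation}\label{eq:lower}
\nabla T_\eps(0)\succeq\frac{\bigl(R-(\kappa^2+2)/a\bigr)_+^2}{d\,(\eps+\kappa/a)}\;I.
\end{equation}
For $|y|=r$, write $s(r)=s(0,y)$ and $\rho(r)=h(s(r))$. The function $\rho$ is non-increasing and has mean one under $Q$. Hence $\rho(R)\le1$, that is, $s(R)\le0$. By Lemma~\ref{lem:slope}, $s$ is $\kappa$-Lipschitz on $[0,R]$. Under $Q$, the radius $|Y|$ has a density $\omega(r)\propto r^{d-1}e^{-r^2/2}$ on $(0,R)$, and
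\begin{equation}\label{eq:omega}
\frac{\omega'(r)}{\omega(r)}\ge\frac{d-1}R-R\ge a.
\end{equation}

We first show that $\pi^0=\rho\,Q$ lives near the boundary sphere. By~\eqref{eq:omega}, $R-|Y|$ is stochastically dominated under $Q$ by an exponential variable of rate $a$. So $\E_Qe^{a(R-|Y|)/2}\le2$. Also $\log\rho\le\log h(\kappa R)\le\kappa^2/2$, so $\KL(\pi^0\,\|\,Q)\le\kappa^2/2$. Now~\eqref{eq:gibbs} yields
\begin{equation}\label{eq:radius}
\E_{\pi^0}|Y|\ge R-(\kappa^2+2)/a.
\end{equation}

Next we compare $\rho$ with $h'(s)$. The function $g=(\rho-1)_+$ is Lipschitz, vanishes at $R$, and satisfies $-g'\le\kappa h'(s)$ almost everywhere. By~\eqref{eq:omega} and integration by parts,
\[
a\int_0^Rg\,r^2\omega\dd r\le\int_0^Rg\,(r^2\omega)'\dd r=-\int_0^Rg'\,r^2\omega\dd r\le\kappa\int_0^Rh'(s)\,r^2\omega\dd r.
\]
Moreover, $\rho-g=\min\{\rho,1\}\le\eps h'(s)$ by~\eqref{eq:w} and~\eqref{eq:h}. Adding the two bounds and using that $\mu^0$ is centered, we get
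\[
\E_{\pi^0}|Y|^2\le\Bigl(\eps+\frac\kappa a\Bigr)\int|y|^2\,h'(s(0,y))\dd Q(y)=\Bigl(\eps+\frac\kappa a\Bigr)\tr\nabla T_\eps(0).
\]
By symmetry $\nabla T_\eps(0)$ is a multiple of $I$, so~\eqref{eq:radius} implies~\eqref{eq:lower}.

Finally, fix $f$ and $\eps$. For every $\delta>0$ there is a constant $M_\delta$ with $\log h(t)\le\delta t+M_\delta$ for $t\ge0$. Then $\kappa^2\le2\delta\sqrt d\,\kappa+2M_\delta$, and so $\kappa=o(\sqrt d)$. The coefficient in~\eqref{eq:lower} therefore tends to $\lambda^2/\eps$. Letting $\lambda\to1$ completes the proof.
\end{proof}

In the entropic case, Theorem~\ref{thm:CP} can equally be read as a bound on $\nabla^2\varphi$. The next lemma shows that this version of the theorem fails too.

\begin{lemma}\label{lem:compare}
Under Assumptions~\ref{as:PQ} and~\ref{as:f}, we have $\Lip(T_\eps)\le C\Lip(\nabla\varphi)$.
\end{lemma}

\begin{proof}
Suppose that $\nabla\varphi$ is $L$-Lipschitz. Fix $x$ and a unit vector $u$, and put $A(y)=\langle u,y-\nabla\varphi(x)\rangle$. For $\delta>0$ we have $s(x+\delta u,y)\ge s(x,y)+\delta A(y)-L\delta^2/2$. Since $h$ is convex and non-negative, $h(s+t)\ge h'(s)\,t_+$ for all $s,t$. Integrating against $Q$ gives
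\[
\tau(x)\ge\E_{\mu^x}(\delta A-L\delta^2/2)_+\ge\delta\,\E_{\mu^x}A_+-L\delta^2/2.
\]
Optimizing in $\delta$, we find $(\E_{\mu^x}A_+)^2\le2L\tau(x)$. Under $\mu^x$ the variable $A$ is centered and log-concave. Borell's inequality then gives $\langle u,\nabla T_\eps(x)u\rangle=\E_{\mu^x}A^2/\tau(x)\le CL$.
\end{proof}

\begin{remark}
The failure is pointwise and does not occur on average. If $P=\gamma_d$ and $|u|=1$, Gaussian integration by parts gives $\E_P\langle u,\nabla T_\eps u\rangle=\cov_{\pi_\eps}(\langle u,X\rangle,\langle u,Y\rangle)\le1$.
\end{remark}

\begin{remark}
Appendix~\ref{app:gauss} shows that for quadratic regularization, even the map from $\gamma_d$ to itself need not be a contraction.
\end{remark}

\section{Dependence on the dimension for power divergences}\label{sec:power}

We now quantify the example for $f=f_p$. For $p<2$ we also prove a substitute for Theorem~\ref{thm:CP}, which shows that the example is nearly the worst possible.

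\begin{theorem}\label{thm:power}
Let $f=f_p$ and $\eps>0$, and put $N=(p-1)d$ and $\ell=\log(e+1/\eps)$.
\begin{enumerate}
\item Suppose that $1<p\le2$ and $N\ge C\ell$. Let $P=\gamma_d$, and let $Q$ be $\gamma_d$ conditioned on the ball of radius $\frac12\sqrt{d-1}$. Then both $\Lip(T_\eps)$ and $\Lip(\nabla\varphi)$ are at least
\[
c\min\bigl\{1/\eps,\ \sqrt{N/\ell}\bigr\}.
\]
\item Suppose that $1<p<2$ and that $(P,Q)$ satisfies Assumption~\ref{as:PQ}. Then
\[
\Lip(\nabla\varphi)\le\frac{30}{2-p}\sqrt{(1+N)\,\ell},\qquad
\Lip(T_\eps)\le\min\Bigl\{\frac1\eps,\ \frac C{2-p}\sqrt{(1+N)\,\ell}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

Throughout this section, we write
\[
k=\frac1{p-1},\qquad\theta(x,y)=\eps+\frac{s(x,y)}k,\qquad\text{so that}\qquad h(s)=(\theta_+/\eps)^k,\qquad N=d/k.
\]

\begin{proof}[Proof of the lower bound]
Write $\kappa=\sqrt k\,z$. By~\eqref{eq:kappa},
\[
z^2=2\log(1+\sqrt N\,z/\eps)\le2\log(1+\sqrt N/\eps)+2z.
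\]
Hence $\kappa^2\le Ck\ell'$, where $\ell'=\ell+\frac12\log N$. Take $\lambda=1/2$ in~\eqref{eq:lower}. Then $(\kappa^2+2)/(aR)\le C\ell'/N$, which is at most $1/2$ if $N/\ell$ exceeds a large constant. Also $\kappa/a\le C\sqrt{\ell'/N}$. Therefore
\[
\Lip(T_\eps)\ge c\min\{1/\eps,\sqrt{N/\ell'}\}.
\]
If $\log N\le4\ell$, then $\ell'\le3\ell$. Otherwise $\ell'\le\log N\le\sqrt N$, and $\sqrt{N/\ell'}\ge N^{1/4}\ge1/\eps$. In both cases the claimed bound for $T_\eps$ follows. Lemma~\ref{lem:compare} transfers it to $\nabla\varphi$.
\end{proof}

For the rest of the section, assume that $p<2$ and put $K=k/(k-1)=1/(2-p)$. On $\{\theta>0\}$ we have $h=\theta h'$ and $h''=h'/(K\theta)$. Lemma~\ref{lem:pot} therefore gives
\begin{equation}\label{eq:hess}
\tau(x)=\E_{\mu^x}\theta,\qquad\frac{\mathrm d\pi^x}{\mathrm d\mu^x}=\frac\theta{\tau(x)},\qquad\nabla^2\varphi(x)=\E_{\mu^x}\frac{(Y-\nabla\varphi(x))^{\otimes2}}{K\theta}.
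\end{equation}
We need two moment bounds for $\theta$. Let $M_j=\int_{\{\theta>0\}}\theta(x,y)^j\dd Q(y)$, so that $\tau(x)=M_k/M_{k-1}$. By Pr\'ekopa's theorem, $t\mapsto\int(\theta+t)_+^j\dd Q$ is log-concave. For $j\in\{k,k+1\}$, differentiating twice at $t=0$, as in Appendix~\ref{app:pot}, gives $(j-1)M_jM_{j-2}\le jM_{j-1}^2$. Hence
\begin{equation}\label{eq:moments}
\E_{\mu^x}\theta^{-1}\le K/\tau(x),\qquad\E_{\mu^x}\theta^2\le2\tau(x)^2.
\end{equation}
Since $P$ is log-concave, \eqref{eq:hess} and~\eqref{eq:moments} also hold with the two marginals exchanged.

The next result is the counterpart of the pair of inequalities in~\cite[Proposition~1]{CP}. The constant $\eps$ is replaced by the function $\theta$, and there is one new term. The absorption of a rank-one term in its proof is familiar from dimensional Brascamp--Lieb inequalities; see~\cite{Ngu}.

\begin{proposition}\label{prop:pair}
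For all $x,y\in\R^d$,
\begin{align}
\nabla^2\varphi(x)&\preceq\E_{\mu^x}\bigl[(\nabla^2\psi+\theta\,\nabla^2W)^{-1}\bigr],\label{eq:BL}\\
\nabla^2\psi(y)&\succeq\Bigl(\E_{\mu^y}\Bigl[\nabla^2\varphi+\theta\,\nabla^2V+\frac\theta{k-1}\,(\nabla V)^{\otimes2}\Bigr]\Bigr)^{-1}.\label{eq:CR}
\end{align}
\end{proposition}

\begin{proof}
Fix $x$ and a vector $u$. On the open convex set $\Omega\cap\{\theta(x,\cdot)>0\}$ we have $\pi^x=e^{-U}$, with
\[
\nabla^2U=B/\theta+k\,\xi^{\otimes2},\qquad B=\nabla^2\psi+\theta\,\nabla^2W,\qquad\xi=\nabla_y\theta/\theta.
\]
Let $F(y)=\langle u,y-\nabla\varphi(x)\rangle/\theta$. By~\eqref{eq:hess}, $\E_{\pi^x}F=0$ and $\E_{\pi^x}F^2=K\langle u,\nabla^2\varphi(x)u\rangle/\tau(x)<\infty$. Since $\nabla F=u/\theta-F\xi$,
\[
\langle\nabla F,(\nabla^2U)^{-1}\nabla F\rangle
=\sup_v\Bigl\{\frac{2\langle u,v\rangle-\langle v,Bv\rangle}\theta-2F\langle\xi,v\rangle-k\langle\xi,v\rangle^2\Bigr\}
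\le\frac{\langle u,B^{-1}u\rangle}\theta+\frac{F^2}k.
\]
The Brascamp--Lieb inequality gives $(1-1/k)\,\E_{\pi^x}F^2\le\E_{\mu^x}\langle u,B^{-1}u\rangle/\tau(x)$, which is~\eqref{eq:BL}. Since $B\succeq\theta I$, we also obtain from~\eqref{eq:moments} the preliminary bound
\begin{equation}\label{eq:apriori}
\nabla^2\varphi(x)\preceq\frac K{\tau(x)}\,I\preceq\frac K\eps\,I.
\end{equation}

Now fix $y$ and vectors $u,v$, and let subscripts denote directional derivatives in $x$. The density of $\mu^y$ is proportional to $\theta_+^{k-1}e^{-V}$. It vanishes on the boundary of its support and decays exponentially. Set $\sigma=V_u-(k-1)\theta_u/\theta$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\E_{\mu^y}[G\sigma]=\E_{\mu^y}G_u
\end{equation}
whenever $G\in C^1$ and $G,\nabla G$ have polynomial growth; the singularity of $\sigma$ is integrable by Appendix~\ref{app:pot}. Take $G=\langle v,x-\nabla\psi(y)\rangle$. By Cauchy--Schwarz and~\eqref{eq:hess},
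\begin{equation}\label{eq:CS}
\langle u,v\rangle^2\le\langle v,\nabla^2\psi(y)v\rangle\cdot K\,\E_{\mu^y}[\theta\sigma^2].
\end{equation}
By~\eqref{eq:apriori}, we may also take $G=\theta\sigma=\theta V_u-(k-1)\theta_u$ and $G=\theta V_u$ in~\eqref{eq:ibp}. Since $\theta_{uu}=-\varphi_{uu}/k$, these two choices give
\[
\E_{\mu^y}[\theta\sigma^2]=\E_{\mu^y}[\theta_uV_u+\theta V_{uu}+\varphi_{uu}/K],\qquad
k\,\E_{\mu^y}[\theta_uV_u]=\E_{\mu^y}[\theta(V_u^2-V_{uu})].
\]
Together they show that $K\,\E_{\mu^y}[\theta\sigma^2]=\langle u,Ju\rangle$, where $J$ is the expectation in~\eqref{eq:CR}. This matrix is positive definite by~\eqref{eq:CS}. Choosing $u=J^{-1}v$ in~\eqref{eq:CS} proves~\eqref{eq:CR}.
\end{proof}

The gain from $W$ in~\eqref{eq:BL} is proportional to $\tau(x)$, while the loss from $V$ in~\eqref{eq:CR} is proportional to $\bar\tau(y)$. To combine the two inequalities we must compare these temperatures. This is the only step in which the dimension enters the bound.

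\begin{lemma}[Comparison of temperatures]\label{lem:temp}
Fix $x$, write $\tau=\tau(x)$, and let $\chi(t)=1+\log_+(\tau/t)$ for $t>0$. Then
\[
\E_{\mu^x}\bigl[\bar\tau(Y)\,\chi(\theta(x,Y))\bigr]\le12\,(1+N)\,\tau.
\]
\end{lemma}

\begin{proof}
Write $\theta=\theta(x,\cdot)$ and $S=\Omega\cap\{\theta>0\}$. The point $m=\nabla\varphi(x)$ is the barycenter of $\mu^x$, so it belongs to $S$. The concave function $x'\mapsto\theta(x',y)$ lies below its tangent plane at $x$. Averaging over $x'\sim\mu^y$ gives
\begin{equation}\label{eq:tangent}
\bar\tau(y)\le\theta(y)+\tfrac1k\langle y-m,\nabla\psi(y)-x\rangle=\theta(y)-\langle\nabla\theta(y),y-m\rangle.
\end{equation}

Apply part~4 of Lemma~\ref{lem:facts} to the density of $\mu^x$, and then Jensen's inequality. For $y\in S$,
\[
(k-1)\log\theta(y)-W(y)\le d+\E_{\mu^x}[(k-1)\log\theta-W]\le d+(k-1)\log\tau-W(m).
\]
By convexity of $W$, it follows that
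\begin{equation}\label{eq:Wslope}
\langle\nabla W(y),m-y\rangle\le W(m)-W(y)\le d+k\,\chi(\theta(y)).
\end{equation}

Let $g(t)=\int_0^tr^{k-1}\chi(r)\dd r$. Since $\chi(r)\le\chi(t)+\log(t/r)$ for $r\le t$, we have $g(t)\le t^k(\chi(t)+1/k)/k\le2t^k\chi(t)/k$. Multiply~\eqref{eq:tangent} by $g'(\theta)e^{-W}$, pass to polar coordinates centered at $m$, and integrate by parts on a compact initial segment of each ray in $S$. The boundary term at distance $r$ is $-g(\theta)r^de^{-W}\le0$, so it can be dropped. Using~\eqref{eq:Wslope} and letting the segments exhaust the rays, we obtain
\[
\int_S\bar\tau\,g'(\theta)\dd Q\le\int_S\bigl[\theta g'(\theta)+g(\theta)\,(2d+k\chi(\theta))\bigr]\dd Q\le(4N+3)\int_S\theta^k\chi(\theta)^2\dd Q.
\]
After division by $M_{k-1}$, this reads $\E_{\mu^x}[\bar\tau\chi(\theta)]\le(4N+3)\,\E_{\mu^x}[\theta\chi(\theta)^2]$. Finally, $t(1-\log t)^2\le4/e<2$ on $(0,1]$, so $\theta\chi(\theta)^2\le\theta+2\tau$. The last expectation is therefore at most $3\tau$.
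\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:power}]
As in~\cite{CP}, we derive an inequality for
\[
L=\sup_x\lambda_{\max}(\nabla^2\varphi(x)),
\]
which is positive by~\eqref{eq:hess} and finite by~\eqref{eq:apriori}.

We first control the new term in~\eqref{eq:CR}. For a unit vector $u$, the bound $V(x-tu)\le V(x)-tV_u(x)+t^2/2$ implies $\E_Pe^{tV_u}\le e^{t^2/2}$. Averaging over $t\sim\mathcal N(0,1/2)$ gives $\E_Pe^{V_u^2/4}\le\sqrt2$. Also, $\E_{\pi^y}\theta\le2\bar\tau(y)$ by~\eqref{eq:hess} and~\eqref{eq:moments}, so Jensen's inequality gives
\[
\KL(\pi^y\,\|\,P)=k\,\E_{\pi^y}\log(\theta/\eps)\le k\log(2\bar\tau(y)/\eps).
\]
By~\eqref{eq:gibbs}, $\E_{\pi^y}V_u^2\le4k\log(2\bar\tau(y)/\eps)+2$. Since $\bar\tau\ge\eps$, we deduce that
\[
\E_{\mu^y}\Bigl[\theta V_{uu}+\frac{\theta V_u^2}{k-1}\Bigr]\le\bar\tau(y)\Bigl(1+\frac{\E_{\pi^y}V_u^2}{k-1}\Bigr)\le b(y):=5K\,\bar\tau(y)\log\frac{e\bar\tau(y)}\eps.
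\]
Thus~\eqref{eq:CR} gives $\nabla^2\psi(y)\succeq(L+b(y))^{-1}I$.

Fix $x$ and write $\tau=\tau(x)$. On $[0,\infty)$, the function $t\mapsto t/(1+\theta t)$ is $1$-Lipschitz and takes values in $[0,1/\theta]$. Hence~\eqref{eq:BL} implies
\begin{equation}\label{eq:split}
\lambda_{\max}(\nabla^2\varphi(x))\le\E_{\mu^x}\frac{L+b}{1+\theta(L+b)}\le\E_{\mu^x}\frac L{1+L\theta}+\E_{\mu^x}\min\{b,1/\theta\}.
\end{equation}
For the first term, Cauchy--Schwarz and~\eqref{eq:moments} give
\[
\E_{\mu^x}\frac L{1+L\theta}=L-L^2\,\E_{\mu^x}\frac\theta{1+L\theta}\le L-\frac{L^2\tau^2}{\E_{\mu^x}[\theta(1+L\theta)]}\le L-\frac{L^2\tau}{1+2L\tau}.
\]
For the second term, we claim that $\min\{b,1/\theta\}\le15K\ell\,\bar\tau\chi(\theta)$. This is clear if $1/\theta\le\bar\tau$. Otherwise, since $\tau\ge\eps$,
\[
\log\frac{e\bar\tau}\eps\le1+\log\frac\tau\theta+\log\frac1{\eps\tau}\le\chi(\theta)+2\ell\le3\ell\,\chi(\theta),
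\]
which proves the claim. By Lemma~\ref{lem:temp}, the second term is at most $180K\ell(1+N)\tau$.

Consider now any $x$ with $\lambda_{\max}(\nabla^2\varphi(x))\ge L/2$. By~\eqref{eq:apriori}, $L\tau\le2K$, so $1+2L\tau\le5K$. Then~\eqref{eq:split} becomes
\[
\lambda_{\max}(\nabla^2\varphi(x))\le L-\tau(x)\Bigl(\frac{L^2}{5K}-180K\ell(1+N)\Bigr).
\]
If the expression in parentheses were positive, the uniform bound $\tau\ge\eps$ would contradict the definition of $L$. Hence $L^2\le900K^2\ell(1+N)$. The estimate for $T_\eps$ follows from Lemma~\ref{lem:compare} and Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion}

Among divergences with $1/f''$ concave, a Lipschitz bound independent of both $d$ and $\eps$ is possible only if $f(t)$ is asymptotic to a multiple of $t\log t$. We do not know whether this condition is sufficient.

Theorem~\ref{thm:power} leaves two gaps. First, its bounds differ by a factor of order $\log(e+1/\eps)$ for fixed $p$, so it does not decide whether $\Lambda_{f_p}(d,\eps)$ stays bounded as $\eps\to0$ in fixed dimension. Second, inequality~\eqref{eq:CR} degenerates at $p=2$. For quadratic regularization we obtain the exact dimension-free constant and a lower bound of order $\sqrt{d/\log d}$ at $\eps=1/d$, but no upper bound better than $1/\eps$.

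\begin{thebibliography}{MNPN17}

\bibitem[BSR18]{BSR} M.~Blondel, V.~Seguy, and A.~Rolet. Smooth and sparse optimal transport. In \emph{AISTATS}, 2018.

\bibitem[BM11]{BM} S.~Bobkov and M.~Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. \emph{IEEE Trans. Inform. Theory}, 57:4940--4954, 2011.

\bibitem[Bor74]{Bor} C.~Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.}, 12:239--252, 1974.

\bibitem[BL76]{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem[Caf00]{Caf} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214:547--563, 2000.

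\bibitem[CKX26]{CKX} X.~Cheng, L.~Koch, and H.~Xiao. Global regularity and sparsity for regularised optimal transport. arXiv:2610.01928, 2026.

\bibitem[CP22]{CP} S.~Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. arXiv:2203.04954, 2022.

\bibitem[FGP20]{FGP} M.~Fathi, N.~Gozlan, and M.~Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. \emph{Calc. Var. Partial Differential Equations}, 59:96, 2020.

\bibitem[Fra97]{Fra} M.~Fradelizi. Sections of convex bodies through their centroid. \emph{Arch. Math.}, 69:515--522, 1997.

\bibitem[GEN25]{GEN} A.~Gonz\'alez-Sanz, S.~Eckstein, and M.~Nutz. Sparse regularized optimal transport without curse of dimensionality. arXiv:2505.04721, 2025.

\bibitem[GS25]{GS} N.~Gozlan and M.~Sylvestre. Global regularity estimates for optimal transport via entropic regularisation. arXiv:2501.11382, 2025.

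\bibitem[GK26]{GK} R.~S. Gvalani and L.~Koch. Sparsity and uniform regularity for regularised optimal transport. arXiv:2601.05130, 2026.

\bibitem[LO00]{LO} R.~Lata\l a and K.~Oleszkiewicz. Between Sobolev and Poincar\'e. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1745, pages 147--168. Springer, 2000.

\bibitem[MNPN17]{MNPN} B.~Muzellec, R.~Nock, G.~Patrini, and F.~Nielsen. Tsallis regularized optimal transport and ecological inference. In \emph{AAAI}, 2017.

\bibitem[Ngu14]{Ngu} V.~H. Nguyen. Dimensional variance inequalities of Brascamp--Lieb type and a local approach to dimensional Pr\'ekopa's theorem. \emph{J. Funct. Anal.}, 266:931--955, 2014.

\bibitem[Pr\'e73]{Pre} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\end{thebibliography}

\appendix

\section{Existence and regularity of the potentials}\label{app:pot}

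\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Being log-concave, $P$ and $Q$ have bounded densities and exponential tails.

\textbf{Existence.} Let $H(s)=\sup_{t\ge0}\{st-\eps f(t)\}$, so that $H'=h$. We minimize
\[
\iint\bigl[\varphi(x)+\psi(y)+H(\langle x,y\rangle-\varphi(x)-\psi(y))\bigr]\dd P\dd Q
\]
over integrable convex functions $\varphi$ on $\R^d$ and $\psi$ on $\Omega$. If the marginals are rotation invariant, we restrict to radial functions. The functional is finite at $\varphi=\psi=|\cdot|^2/2$. Taking $t=0$ and $t=2$ in the definition of $H$ shows that the integrand is at least
\begin{equation}\label{eq:coercive}
|\varphi(x)+\psi(y)|-2|\langle x,y\rangle|-\eps\max\{f(0),f(2)\}.
\end{equation}
A minimizing sequence normalized by $\int\varphi\dd P=0$ is therefore bounded in $L^1(P)\times L^1(Q)$. By convexity, a subsequence converges locally uniformly. By Fatou's lemma, its limit $(\varphi,\psi)$ is a minimizer.

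Consider
\[
G(x,t)=\int h(\langle x,y\rangle-t-\psi(y))\dd Q(y).
\]
This is finite, because $\psi$ has an affine minorant and $\log h(s)=o(s)$. It is convex in $(x,t)$. As a function of $t$ it decreases from $\infty$ to $0$, strictly while it is positive. Hence the equation $G(x,t)=1$ defines a finite convex function $t=\tilde\varphi(x)$, which is radial in the rotation invariant case. For each $x$, the value $\tilde\varphi(x)$ is the unique minimizer of $t+\int H(\langle x,y\rangle-t-\psi(y))\dd Q(y)$. So $\tilde\varphi$ is integrable by~\eqref{eq:coercive}, and minimality forces $\varphi=\tilde\varphi$. The same argument applies to $\psi$ and extends it to a convex function on $\R^d$. Thus all $\pi^x$ and $\pi^y$ are probability measures.

For any coupling with density $\rho$, we have $\eps f(\rho)\ge s\rho-H(s)$, with equality only if $\rho=h(s)$. Integrating shows that $h(s)\,P\otimes Q$ is the unique minimizer of~\eqref{eq:primal}. By~\eqref{eq:h} and Jensen's inequality, with $w$ extended continuously to $0$, we have $\eps/\tau(x)\le\int w(h(s))\dd Q\le w(1)=1$. The same holds for $\bar\tau$.

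\textbf{Regularity.} The only obstacle to differentiating under the integral is the point $s_0$, when it is finite. Let $g(y)=\langle x,y\rangle-t-\psi(y)-s_0$, with $(x,t)$ in a small neighborhood of a point on the graph of $\varphi$. There are $y_0$ and $\eta>0$, independent of $(x,t)$, with $g(y_0)\ge\eta$. By concavity, for $0<\delta<\eta$ the homothety of center $y_0$ and ratio $1-\delta/\eta$ maps $\{g\ge0\}$ into $\{g\ge\delta\}$. So the part of $\{0\le g<\delta\}$ within distance $r$ of $y_0$ has volume $O(\delta r^d)$. Taking $r$ to be a large multiple of $\log(1/\delta)$ gives
\[
Q(0\le g<\delta)=O\bigl(\delta\log^d(1/\delta)\bigr)\qquad(\delta\to0),
\]
uniformly in $(x,t)$. In particular, $\{g=0\}$ is a null set. Moreover, for $k>1$ the functions $\mathbf 1_{\{g>0\}}g^{k-2}$ are bounded in $L^q(Q)$ for some $q>1$.

By uniform integrability, the $Q$-integrals of $h'$ times any polynomial in $y$ are continuous in $(x,t)$. The same is true of $h''$ when $f=f_p$ and $k=1/(p-1)>1$. Since $h$, and in the latter case $h'$, is locally absolutely continuous, Fubini's theorem now justifies differentiation under the integral. As $\partial_tG<0$ on the graph of $\varphi$, the implicit function theorem gives the stated regularity of $\varphi$. The formulas follow by differentiating $G(x,\varphi(x))=1$ and $T_\eps(x)=\int y\,h(s(x,y))\dd Q(y)$. The argument for $\psi$ is the same, with $P$ in place of $Q$.
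\end{proof}

\section{Gaussian marginals}\label{app:gauss}

\begin{proposition}
Let $f=f_2$, $P=Q=\gamma_d$, and $\eps=e^{-\sqrt d}$. Then $\nabla T_\eps(0)\succeq(\sqrt2-o(1))\,I$ as $d\to\infty$.
\end{proposition}

\begin{proof}
Here $h(s)=(1+s/\eps)_+$, and~\eqref{eq:kappa} gives $\kappa=(\sqrt2+o(1))\,d^{1/4}$. At $x=0$, the measure $\mu^0$ is $\gamma_d$ conditioned on a ball $B_R$ with $0<R\le\infty$, and $\tau:=\tau(0)=\eps/\gamma_d(B_R)$.

If $R\le\sqrt d$, then $s(0,y)=-\eps$ for $|y|=R$, and Lemma~\ref{lem:slope} gives $\eps h(s(0,y))\le\kappa(R-|y|)$ on $B_R$. Hence
\begin{equation}\label{eq:gausstau}
\tau=\eps\,\E_{\mu^0}h(s)\le\kappa\,\E_{\mu^0}(R-|Y|),
\end{equation}
which is at most $d$ for large $d$. If $R>\sqrt d$, then $\tau=O(\eps)$. In both cases $\gamma_d(B_R)\ge\eps/d$. For fixed $\delta>0$, the ball of radius $(1-\delta)\sqrt d$ has Gaussian measure exponentially small in $d$, so its $\mu^0$-measure tends to zero. Thus $\cov_{\mu^0}(Y)\succeq(1-o(1))I$, and it remains to show that $\tau\le1/\sqrt2+o(1)$.

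We may assume that $\tau\ge1/2$. Then $R\le\sqrt d$ and $\log\gamma_d(B_R)=-(1+o(1))\sqrt d$. Stirling's formula applied to the radial density shows that $\log\gamma_d(B_{\sqrt d-t})=-(1+o(1))t^2$ for $t$ of order $d^{1/4}$. Therefore $\sqrt d-R=(1+o(1))\,d^{1/4}$. As in~\eqref{eq:omega}, $R-|Y|$ is dominated under $\mu^0$ by an exponential variable of rate
\[
\frac{d-1}R-R=(2+o(1))\,d^{1/4}.
\]
Inserting this in~\eqref{eq:gausstau} gives $\tau\le1/\sqrt2+o(1)$.
\end{proof}

\end{document}
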